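# Identifying Generic Nonlinearly-Coupled Networks with One Actuator and ⌈n/2⌉ Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A diffusively-coupled network of $n$ agents can be identified by applying constant inputs, called probes, and measuring all steady-state outputs. Existing methods use about $n$ probes, and linear couplings require $n-1$. We ask how many probes, and how many actuated agents, nonlinear couplings require. We assume noise-free measurements, known agents, and known couplings that are odd, analytic and nonlinear, with positive slope at the origin. Then $\lceil n/2\rceil$ random probes identify every network almost surely, and fewer do not suffice in general. Our main result is that this optimum is attained when the probes enter at a single, arbitrary agent. This holds for all weights outside a proper algebraic set, if the couplings are monotone and the agents have analytic, increasing steady-state maps through the origin. For odd $n$ we add a condition that linear agents always satisfy. When all agents are actuated, we also show that $a+o(a)$ random probes identify any network of arboricity $a$, regardless of $n$.

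## I. Introduction

The graph and weights of a multi-agent network can be inferred by driving it with constant inputs and recording where it settles [1]–[3]. Each such probe interrupts normal operation, and each actuated agent needs hardware and access. Both numbers should therefore be small.

Sharf and Zelazo [1] approximate the weights of a nonlinear network from about $n$ probes, which actuate all agents. They also give a worst-case lower bound of $n-1$ measurements, whose witness is a linear network [1, Sec. VI]. They further observe that nonlinearity can make inputs at a few agents produce outputs spanning $\mathbb R^n$, subject to a rank condition that they do not evaluate [1, Sec. V-B]. This raises a question. *How many probes does a network with nonlinear couplings need, and how much does that number grow if only one agent can be actuated?*

For linear networks, Rin *et al.* [4] recognized the data matrix as a Euclidean rigidity matrix and obtained the exact count $n-1$. A single probe can distinguish the finitely many unweighted graphs [2], but it cannot determine real weights. Sontag's general theory [5] gives a number of experiments linear in the number of unknowns, which here is of order $n^2$. Nonlinearity is known to reduce the excitation needed in directed networks of known topology [6], [7], but those works treat the whole response map as available.

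The closest mathematical results concern rigidity in $\ell_p$ spaces, which corresponds to power-law couplings. Dewar, Kitson and Nixon [8] proved that $K_{2d}$ is minimally rigid in $\ell_p^d$ for $1<p<\infty$, $p\ne2$, and we use their coning and bracing operations. Their vertices can be placed freely, whereas a single actuator confines the outputs to one curve determined by the unknown weights. A conjecture of Kitson and Power [9] predicts that independence in $\ell_p^d$ is governed by arboricity; see also [8], [10]. Power laws lie outside our class of couplings, which includes $\sin$, $\tanh$ and $\zeta+\zeta^3$.

We consider noise-free data and odd, analytic, nonlinear couplings with positive slope at the origin. Our results are the following.

1. One arbitrary actuator and $\lceil n/2\rceil$ probes identify all weights outside a proper algebraic set (Theorem 1). This requires monotone couplings, analytic increasing agents at rest at the origin, and a mild condition for odd $n$. On a complete graph with positive weights, no choice of actuators does better.
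2. With full actuation, $\lceil n/2\rceil$ random probes identify every network almost surely (Corollary 1).
3. With full actuation, $a+O(a^{5/6}\sqrt{\ln a})+1$ random probes almost surely identify every network of arboricity $a$, with no prior knowledge of its graph (Theorems 2 and 3). At least $a$ probes are needed to determine its weights even if the graph is known.

Sections II and III fix the model and the problem. Section IV treats a single actuator, Section V treats sparse networks, and Section VI discusses limitations. Two longer proofs are in the appendices.

*Notation:* The agents form a set $V$ with $|V|=n\ge2$. The complete graph on $W\subseteq V$ is $K_W$, and $K_n=K_V$. Standard basis vectors are $\mathrm e_i$. A superscript $t$ labels probes. A *null set* has Lebesgue measure zero.

## II. Preliminaries

### A. Steady-States and the Probe Matrix

Agent $i$ has a steady-state relation $k_i$, and we write $\phi_i=k_i^{-1}$. Each pair $\{i,j\}$ has a known odd coupling $g_{ij}=g_{ji}$ and an unknown weight $\nu_{ij}\ge0$. The graph $\mathcal G$ consists of the pairs with positive weight. A steady-state output $y$ for the constant input $w$ satisfies [1, Prop. 1]
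$$w_i=\phi_i(y_i)+\sum_{j\ne i}\nu_{ij}\,g_{ij}(y_i-y_j),\qquad i\in V.\tag{1}$$
Convergence to a steady-state can be guaranteed by passivity [11].

Let $H$ be a graph and $Y=(y^1,\dots,y^d)$. The *probe matrix* $R_H(Y)$ has a row for each edge of $H$ and a column for each pair $(i,t)$. Row $\{i,j\}$ has the entry $g_{ij}(y_i^t-y_j^t)$ in column $(i,t)$, its negative in column $(j,t)$, and zeros elsewhere. If $\mathcal G\subseteq H$, then $d$ probes give the linear system
$$R_H(Y)^\top\nu=\big(w_i^t-\phi_i(y_i^t)\big)_{i,t}.\tag{2}$$
A *stress* is a vector $\omega$ with $\omega^\top R_H(Y)=0$.

### B. Tools from Graph Theory and Analysis

The *arboricity* $a(H)$ is the least number of forests covering the edges of $H$. By the theorem of Nash-Williams [12], it is the least integer $a$ such that every nonempty vertex set $W$ spans at most $a(|W|-1)$ edges. In particular, $a(K_n)=\lceil n/2\rceil$.

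We use two facts about null sets. A nonzero analytic function on a connected open set has a null zero set. A locally Lipschitz map between Euclidean spaces of equal dimension sends null sets to null sets.

## III. Motivation and Problem Formulation

**Assumption 1.** Each $g_{ij}:\mathbb R\to\mathbb R$ is odd, real-analytic and not linear, and $g_{ij}'(0)>0$.

**Assumption 2.** Each $\phi_i$ is a known locally Lipschitz function. The network reaches a steady-state under each applied probe, and all steady-state outputs are measured exactly.

Both assumptions hold throughout. After rescaling the weights, we take $g'_{ij}(0)=1$.

**Problem 1.** Find the least number of probes that determine $\nu$, when all agents are actuated and when only one is.

Define the *probe number* $\tau(H)$ as the least $d$ for which $R_H(y^1,\dots,y^d)$ has full row rank for some choice of outputs.

**Proposition 1.** *Let $H\supseteq\mathcal G$ have at least one edge.*

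1. *$a(H)\le\tau(H)\le 2a(H)-1$.*
2. *Let $d<\tau(H)$ and $\mathcal G=H$. However $d$ probes are chosen, some other positive weight vector on $H$ satisfies (1) for the same inputs and outputs.*
3. *Let $d\ge\tau(H)$. For all $(w^1,\dots,w^d)$ outside a null set, any corresponding outputs give $R_H(Y)$ full row rank, so (2) determines $\nu$.*

*Proof.* For the edges spanned by $W$, the columns of one probe have rank at most $|W|-1$. Hence $\tau(H)\ge a(H)$.

Now let $d=2a(H)-1$. Every subgraph has a vertex $v$ of degree $m\le d$. Its rows are generically independent on the columns $(v,t)$, because the outputs can be chosen to make $m$ of these columns an invertible diagonal matrix. Removing such vertices successively shows that the only stress at a generic $Y$ is zero.

For part 2, add a small nonzero stress to $\nu$.

For part 3, the rank-deficient $Y$ form a null set. As in [1, App. A], its image under the map (1), applied to each probe, is null. ∎

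Part 3 says nothing about a single actuator, whose inputs form a null set. If agents and couplings were linear, all responses to that actuator would be proportional, and a second probe would add no information.

## IV. Identification from a Single Actuator

Fix any agent $r$, and allow only inputs of the form $w=\lambda\mathrm e_r$.

**Assumption 3.** Each $\phi_i$ is real-analytic on $\mathbb R$, with $\phi_i(0)=0$ and $\phi_i'>0$. If $n$ is odd, there is some $p\ne r$ for which $\phi_p$ is not a constant multiple of $g_{pr}$.

Agents with $\phi_i(y)=c_iy$ and $c_i>0$ always satisfy Assumption 3.

**Theorem 1.** *Let Assumptions 1–3 hold, and let every $g_{ij}$ be nondecreasing. There is a proper algebraic set $\mathcal Z\subset\mathbb R^{\binom n2}$ such that the following holds for every $\nu\ge0$ outside $\mathcal Z$.*

*The amplitudes $\lambda$ that admit a steady-state form an open interval $\Lambda\ni0$. Let $d=\lceil n/2\rceil$. For almost every $(\lambda^1,\dots,\lambda^d)\in\Lambda^d$, the responses to $\lambda^1\mathrm e_r,\dots,\lambda^d\mathrm e_r$ give $R_{K_n}(Y)$ full row rank. Hence $\nu$ is the only real weight vector consistent with the data.*

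*Conversely, if all weights are positive, fewer than $\lceil n/2\rceil$ probes never determine $\nu$, even if they are chosen adaptively and actuate all agents.*

The idea is to continue the weights to negative values, at which one or two agents resonate. A small probe then moves those agents far more than the others, which allows an induction on $n$. The negative weights occur only in the proof.

### A. The Response Curve

For a set $W\ni r$ and real weights $\nu$ on $K_W$, consider the equations of the unactuated agents:
$$\phi_i(y_i)+\sum_{j\in W\setminus\{i\}}\nu_{ij}\,g_{ij}(y_i-y_j)=0,\qquad i\in W\setminus\{r\}.\tag{3}$$
Let $D(\nu)$ be their Jacobian at $y=0$ with respect to $(y_i)_{i\ne r}$. Call $\nu$ *regular* if $\det D(\nu)\neq0$. Nonnegative weights are regular, since $D(\nu)$ is then positive definite. As $\det D$ is a polynomial, the regular weights are open and dense.

For regular $\nu$, the solutions of (3) near the origin form an analytic curve $y(\nu,x)$, parametrized by $x=y_r$. Solving order by order shows that its Taylor coefficients in $x$ are polynomials in $\nu$ divided by powers of $\det D(\nu)$. The same is true of the Taylor coefficients of every minor of
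$$R_{K_W}\big(y(\nu,x^1),\dots,y(\nu,x^d)\big),\qquad d=\lceil |W|/2\rceil.$$
Call $W$ *good* if some minor $\Delta(\nu,x^1,\dots,x^d)$ of order $\binom{|W|}2$ has a Taylor coefficient that is not identically zero in $\nu$.

**Proposition 2.** *Under Assumptions 1 and 3, the set $V$ is good.*

### B. Resonant Attachments

Let $P\subseteq V\setminus\{r\}$. A *resonant attachment* on $P$ with direction $\theta$ consists of real weights $\mu^*$ on $K_{P\cup\{r\}}$ and an analytic map $z(\mu,s)$ defined near $(\mu^*,0)$. The map must solve (3) on $P\cup\{r\}$ with weights $\mu$, and satisfy
$$z(\mu,0)=0,\qquad z(\mu^*,s)=s\theta+O(s^2),\qquad \theta_r=0,\qquad z_r(\mu^*,\cdot)\not\equiv0.\tag{4}$$

For agents $p,q$, numbers $\alpha>\beta>0$, and $i\ne p,q$, define $b_i=(b_i^p,b_i^q)$ by
$$b_i^p(y)=\frac{g_{pi}(y_p-y_i)}{\alpha}-\frac{g_{pq}(y_p-y_q)}{\alpha-\beta},\qquad 
b_i^q(y)=\frac{g_{qi}(y_q-y_i)}{\beta}-\frac{g_{pq}(y_p-y_q)}{\alpha-\beta}.$$

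**Lemma 1.** *Let $p,q,r$ be distinct.*

1. *If $\phi_p$ is not a multiple of $g_{pr}$, there is a resonant attachment on $\{p\}$ with direction $\mathrm e_p$.*
2. *For some $\alpha>\beta>0$, there is a resonant attachment on $\{p,q\}$ with direction $\alpha\mathrm e_p+\beta\mathrm e_q$ for which $b_r(z(\mu^*,\cdot))\not\equiv0$.*

Lemma 1 is proved in Appendix A.

Let $R^{\rm lin}(\theta)$ be the one-probe matrix of the complete graph with every coupling replaced by the identity. The next lemma adapts coning and bracing [8, Sec. 3] to our couplings.

**Lemma 2.** *Let $|I|=2d$, let $P$ be disjoint from $I$, and let $y^1,\dots,y^d\in\mathbb R^{I\cup P}$. Suppose $R_{K_I}(Y)$ has full row rank. Then $[\,R_{K_{I\cup P}}(Y),\ R^{\rm lin}(\theta)\,]$ has full row rank in each of these cases:*

1. *$P=\{p\}$ and $\theta=\mathrm e_p$.*
2. *$P=\{p,q\}$, $\theta=\alpha\mathrm e_p+\beta\mathrm e_q$, and the vectors $B_i=(b_i(y^1),\dots,b_i(y^d))\in\mathbb R^{2d}$, $i\in I$, are linearly independent.*

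*Proof.* Let $\omega$ annihilate the matrix. It suffices to show that $\omega$ vanishes on the edges meeting $P$. In case 1, column $i$ of $R^{\rm lin}(\theta)$ gives $\omega_{pi}=0$.

In case 2, column $i\in I$ of $R^{\rm lin}(\theta)$ gives $\alpha\omega_{pi}=-\beta\omega_{qi}$. Call this number $\sigma_i$. Column $p$ gives $(\alpha-\beta)\omega_{pq}=-\sum_i\sigma_i$. Substituting into columns $(p,t)$ and $(q,t)$ yields $\sum_i\sigma_ib_i(y^t)=0$ for every $t$. Hence $\sigma=0$. ∎

### C. Proof of the Main Result

*Proof of Proposition 2.* A set $\{r,i\}$ is good, because
$$y_r-y_i=\frac{\phi_i'(0)}{\phi_i'(0)+\nu_{ri}}\,x+O(x^2).$$
Suppose $I$ is good and $|I|=2d$. Let $P$ be disjoint from $I$ and carry an attachment from Lemma 1. We show that $I\cup P$ is good. This suffices, as we can add pairs repeatedly and, for odd $n$, finish with the agent $p$ of Assumption 3.

*Step 1: choosing $d$ probes.* Take a minor $\Delta$ for $I$ and regular weights $\nu^0$ on $K_I$ with $\Delta(\nu^0,\cdot)\not\equiv0$. Choose a neighborhood $\mathcal N$ of $\nu^0$ consisting of regular weights, and $\delta>0$, so that $y(\nu',x)$ is analytic on $\mathcal N\times(-\delta,\delta)$. Restrict $z$ to a box $\mathcal U\times(-\eta,\eta)$ on which $|z_r|<\delta$.

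If $P=\{p,q\}$, shrink $\eta$ so that, at $\mu^*$ and for $0<|s|<\eta$,
$$b_r(z)\ne0\qquad\text{and}\qquad g_{pi}''(z_p-z_q)\neq0\quad\text{for all }i\in I.\tag{5}$$
This is possible because these are nonzero analytic functions of $s$.

By (4), the values of $z_r(\mu^*,\cdot)$ on $(0,\eta)$ contain an interval. We can therefore pick $s^1,\dots,s^d\in(0,\eta)$ such that the numbers $x^t=z_r(\mu^*,s^t)$ satisfy $\Delta(\nu^0,x^1,\dots,x^d)\ne0$. Define $y^t\in\mathbb R^{I\cup P}$ to be $y(\nu^0,x^t)$ on $I$ and $z(\mu^*,s^t)$ on $P$.

*Step 2: adjusting the weights on $I$.* This step is needed only if $P=\{p,q\}$. The map
$$(\nu',x^1,\dots,x^d)\mapsto\big(y(\nu',x^1),\dots,y(\nu',x^d)\big)$$
acts between spaces of the same dimension, $\binom{2d}2+d=2d^2$. Its differential at the chosen point is injective. Indeed, a kernel vector has $\delta x=0$. By (3), its part $\delta\nu'$ annihilates the columns $(i,t)$ of $R_{K_I}$ with $i\ne r$. The columns of each probe sum to zero, so $\delta\nu'$ is a stress and must vanish.

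By the inverse function theorem, small changes of the weights move the vectors $(y_i^1,\dots,y_i^d)$, $i\in I\setminus\{r\}$, independently through open sets. Meanwhile all $x^t$ stay fixed and $\Delta$ stays nonzero.

As the $i$-th vector moves, $B_i$ spans $\mathbb R^{2d}$. Otherwise, differentiating a linear relation with respect to a suitable $y_i^t$ would give a constant $C$ with
$$g'_{pi}(y_p^t-u)=C\,g'_{qi}(y_q^t-u)$$
on an interval of $u$, and hence on $\mathbb R$. Differentiating at $u=y_q^t$ and using $g_{qi}''(0)=0$ contradicts (5).

Also $B_r\ne0$, by (5). Starting from $B_r$, we can thus choose the other $B_i$ one at a time so that all are independent. Rename the resulting weights $\nu^0$. The hypotheses of Lemma 2 now hold.

*Step 3: the last probe.* Let $\hat y(\mu,s)$ equal $y(\nu^0,z_r(\mu,s))$ on $I$ and $z(\mu,s)$ on $P$. It solves (3) on $I\cup P$ with weights $\nu^0$ on $K_I$, weights $\mu$ on $K_{P\cup\{r\}}$, and zero weights elsewhere. If $\mu$ is regular, so are these combined weights, because their Jacobian is block diagonal. In that case $\hat y(\mu,s)$ lies on their response curve for small $s$.

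Suppose $I\cup P$ is not good. For regular $\mu\in\mathcal U$, the matrix
$$R_{K_{I\cup P}}\big(\hat y(\mu,u^1),\dots,\hat y(\mu,u^{d+1})\big)$$
then has dependent rows for all small $u$. By analyticity this holds for all $u\in(-\eta,\eta)^{d+1}$. By continuity it also holds at $\mu=\mu^*$.

Put $\mu=\mu^*$ and $u^t=s^t$ for $t\le d$. Divide the last block of columns by $u^{d+1}$ and let $u^{d+1}\to0$. Since $\theta_r=0$, we have $\hat y(\mu^*,s)=s\theta+O(s^2)$, so that block tends to $R^{\rm lin}(\theta)$. The limit matrix has dependent rows, contradicting Lemma 2. ∎

*Proof of Theorem 1.* By Proposition 2, some minor $\Delta$ for $V$ has a nonzero Taylor coefficient. Let $\mathcal Z$ be the zero set of its numerator.

For $\nu\ge0$, the right side of (1) is the gradient of
$$\sum_i\int_0^{y_i}\phi_i+\sum_{i<j}\nu_{ij}\int_0^{y_i-y_j}g_{ij}.$$
This function is coercive and has a positive definite Hessian. Minimizing it subject to $y_r=x$ shows that (3) has a unique solution $y(\nu,x)$ for every real $x$. The solution is analytic in $x$.

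The corresponding amplitude $\lambda(x)$ has a positive derivative, namely a Schur complement of the Hessian. So $x\mapsto\lambda(x)$ is a diffeomorphism onto an open interval $\Lambda\ni0$. For $\nu\notin\mathcal Z$, the function $\Delta(\nu,\cdot)$ is analytic and nonzero on $\mathbb R^d$, so it vanishes only on a null set.

The converse follows from parts 1 and 2 of Proposition 1. ∎

**Corollary 1.** *Under Assumptions 1 and 2 alone, $\tau(K_n)=\lceil n/2\rceil$. Thus, for every $\nu$, almost any $\lceil n/2\rceil$ fully actuated probes determine $\nu$.*

*Proof.* The number $\tau$ does not depend on the agents, and Proposition 2 does not use monotonicity of the couplings. Apply it with $\phi_i(y)=y$, and then use Proposition 1. ∎

## V. Probe Complexity of Sparse Networks

We return to full actuation. Proposition 1 leaves a factor of two between its bounds. Linear couplings can attain the upper bound, since they need $2a-1$ probes on $K_{2a}$ [4]. Nonlinear couplings attain the lower bound asymptotically, on every graph.

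**Theorem 2.** *There is an absolute constant $C$ such that, for all couplings satisfying Assumption 1 and every graph $H$ of arboricity $a\ge1$,*
$$a\le\tau(H)\le a+Ca^{5/6}\sqrt{\ln a}.$$

The proof is in Appendix B. One extra probe removes the need to know the graph. We use it to test candidate solutions, as in sequential compressed sensing [13].

**Algorithm 1 (identification with an unknown graph).** For $d=1,2,\dots$:

1. Draw $w^d$ independently from an absolutely continuous distribution on $\mathbb R^n$, and measure $y^d$.
2. If $R_{K_n}(y^1,\dots,y^d)$ has full row rank, return the solution of (2).
3. Look for a graph $H$ such that $R_H(y^1,\dots,y^{d-1})$ has full row rank and (2) is solvable for all $d$ probes. If there is one, return that solution.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\nu\ge0$, Algorithm 1 almost surely returns $\nu$ after at most $\min\{\lceil n/2\rceil,\ \tau(\mathcal G)+1\}$ probes.*

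*Proof.* The bound on the stopping time follows from Proposition 1 and Corollary 1. Step 2 cannot return a wrong answer.

For step 3, fix $d$, $H$, and the first $d-1$ outputs. They determine at most one candidate $\nu'$. If $\nu'\ne\nu$, it is accepted only when $(\nu-\nu')^\top R_{K_n}(y^d)=0$. The derivative of the $i$-th component with respect to $y_j^d$ is $-(\nu_{ij}-\nu'_{ij})g_{ij}'(y_i^d-y_j^d)$. Hence the equation holds only for a null set of $y^d$.

By Fubini's theorem, the output sequences that cause an error form a null set. Their image under (1) is null as well. ∎

**Remark 1.** If all $\phi_i$ are constant, as for Kuramoto oscillators, steady-states require $\sum_iw_i=\sum_i\phi_i$. Proposition 1, Corollary 1 and Theorem 3 remain true with null sets and densities taken on this hyperplane. Indeed, (1) and all the exceptional output sets are invariant under a common shift of the entries of each $y^t$. We may therefore fix one entry and argue in dimension $n-1$.

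## VI. Practical Considerations

Equation (2) is exact at every amplitude, so there is no linearization error. Its rank is computed from the measurements, so the experimenter can check whether the probes have determined the network.

Some exceptional set is unavoidable in Theorem 1. If two unactuated agents are interchangeable, their outputs coincide and the weight between them is invisible. We do not prove that the theorem applies to generic weights on each prescribed sparse graph. We also do not know whether the condition for odd $n$ can be dropped.

Our results count probes, not arithmetic operations. Solving (2) by general linear algebra is slower than the method of [1], and an exhaustive implementation of step 3 takes exponential time. We give no bound on the effect of noise. Since linear couplings need $n-1$ probes, one should expect poor conditioning if the probes stay in the nearly linear range.

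## VII. Conclusion

Analytic nonlinear couplings halve the number of noise-free probes that identify a diffusively-coupled network. Under the hypotheses of Theorem 1, a single actuator achieves this optimum for generic weights. With full actuation, the probe number of any graph is asymptotically its arboricity. We leave open whether $\tau(H)=a(H)$ always holds under Assumption 1, which would be the analogue of the conjecture in [9].

## References

[1] M. Sharf and D. Zelazo, "Network identification for diffusively-coupled networks with minimal time complexity," arXiv:1903.04923.

[2] M. Sharf and D. Zelazo, "Network identification: A passivity and network optimization approach," arXiv:1807.06841.

[3] M. Timme, "Revealing network connectivity from response dynamics," *Phys. Rev. Lett.*, vol. 98, 224101, 2007.

[4] N. Rin, I. Shames, I. R. Petersen, and E. L. Ratnam, "Electric grid topology and admittance estimation: Quantifying phasor-based measurement requirements," arXiv:2410.17553. See also arXiv:2605.00404.

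[5] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[6] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472.

[7] R. Vizuete and J. M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559.

[8] S. Dewar, D. Kitson, and A. Nixon, "Which graphs are rigid in $\ell_p^d$?," *J. Global Optim.*, vol. 83, pp. 49–71; arXiv:2007.15978.

[9] D. Kitson and S. C. Power, "Infinitesimal rigidity for non-Euclidean bar-joint frameworks," *Bull. London Math. Soc.*, vol. 46, 2014.

[10] T. Sugiyama and S. Tanigawa, "Generic global rigidity in $\ell_p$-space and the identifiability of the $p$-Cayley-Menger varieties," arXiv:2402.18190.

[11] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

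[12] C. St. J. A. Nash-Williams, "Decomposition of finite graphs into forests," *J. London Math. Soc.*, vol. 39, 1964.

[13] D. M. Malioutov, S. R. Sanghavi, and A. S. Willsky, "Sequential compressed sensing," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[14] B. Ådlandsvik, "Joins and higher secant varieties," *Math. Scand.*, vol. 61, 1987.

[15] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," arXiv:2312.02028.

## Appendix A: Proof of Lemma 1

Write $c_i=\phi_i'(0)>0$. Inverses below are local inverses at the origin.

For part 1, take $\mu^*=-c_p$ and
$$z_p=s,\qquad z_r=s+g_{pr}^{-1}\big(\phi_p(s)/\mu\big).$$
This solves (3). At $\mu^*$ we have $z_r=O(s^2)$, and $z_r\equiv0$ would force $\phi_p=c_pg_{pr}$.

For part 2, choose $\alpha>\beta>0$ such that
$$g_{pr}^{-1}(\alpha u)-g_{qr}^{-1}(\beta u)-g_{pq}^{-1}\big((\alpha-\beta)u\big)\not\equiv0.\tag{6}$$
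Such a choice exists. The function $g_{pq}^{-1}$ has a nonzero Taylor coefficient of some order $k\ge2$. The coefficient of $u^k$ in (6) is then a polynomial with a nonzero term in $\alpha^{k-1}\beta$.

If $b_r(y)=0$ near the origin, the expression (6) vanishes at $u=g_{pq}(y_p-y_q)/(\alpha-\beta)$. Consequently:

$(*)$ The function $b_r$ does not vanish identically on any analytic arc through the origin along which $y_p-y_q$ is nonconstant.

For $\varepsilon\ne0$, set
$$\mu^*_{pr}=\frac1{\varepsilon\alpha}-c_p,\qquad \mu^*_{qr}=-\frac1{\varepsilon\beta}-c_q,\qquad \mu^*_{pq}=-\frac1{\varepsilon(\alpha-\beta)}.$$
Multiplied by $\varepsilon$, the equations (3) become
$$\varepsilon\big[\phi_p(y_p)-c_pg_{pr}(y_p-y_r)\big]+b_r^p(y)=0,\tag{7}$$
$$\varepsilon\big[\phi_q(y_q)-c_qg_{qr}(y_q-y_r)\big]-b_r^q(y)=0.\tag{8}$$
The linear part of $\alpha\cdot(7)+\beta\cdot(8)$ is $\varepsilon(\alpha c_p+\beta c_q)y_r$. When $y_r=0$, the linear part of (7) gives $\alpha y_q=\beta y_p$. The kernel of the linearization is therefore spanned by $\theta=\alpha\mathrm e_p+\beta\mathrm e_q$.

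The implicit function theorem now gives $z(\mu,s)$ with $z_p=\alpha s$, satisfying the first three conditions in (4). By $(*)$, we have $b_r(z(\mu^*,\cdot))\not\equiv0$.

It remains to choose $\varepsilon$ so that $z_r(\mu^*,\cdot)\not\equiv0$. Put $y_r=0$. Equation (7) then defines $y_q=\chi(\varepsilon,y_p)$ analytically near $(0,0)$, including at $\varepsilon=0$. Let $E(\varepsilon,y_p)$ be the left side of (8) on this graph.

The graph has slope $\beta/\alpha\ne1$ at the origin, so $(*)$ gives $E(0,\cdot)\not\equiv0$. A nonzero Taylor coefficient persists for small $\varepsilon$, so we can fix $\varepsilon\neq0$ with $E(\varepsilon,\cdot)\not\equiv0$. If $z_r(\mu^*,\cdot)$ vanished identically, the curve $z$ would lie on the graph and force $E(\varepsilon,\cdot)\equiv0$. ∎

## Appendix B: Proof of Theorem 2

The lower bound is in Proposition 1. Since $\tau(H)\le2a-1$, it suffices to prove the upper bound for large $a$. We first show that slightly more than $a$ probes leave very few stresses, and then that one further probe removes them.

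Differentiating linear dependencies is a classical tool for secant varieties [14], whose relation to rigidity is described in [10]. Random vertex-by-vertex rank counts were used in rigidity theory in [15].

*Setting.* Fix positive integers $d$ and $h$. Take the fraction field of the analytic functions of $Y\in(\mathbb R^n)^d$, and adjoin indeterminates $\xi^t_{v,l}$ for $v\in V$, $l\le h$ and $t\le d$. All linear algebra is over this field, where the rank of $R_H$ equals its generic rank.

A permutation of the superscripts $t$ is a field automorphism. Applying it to the entries of a matrix made of the rows below only permutes the columns. We refer to this as *symmetry*.

Orient each of $a$ forests covering $H$ toward its roots, so that all out-degrees are at most $a$. Every subgraph then has a vertex of in-degree at most $a$. We can therefore number the vertices so that each $v$ has $\delta_v\le a$ in-neighbors larger than $v$.

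For an arc $i\to v$ with $i>v$, and for $l\le h$, define a *pin at $i$*. It is the row with entries $\xi_{v,l}^t\,g'_{iv}(y_i^t-y_v^t)$ in the columns $(i,t)$, and zeros elsewhere. Let $Q_v$ consist of the $h\delta_v$ pins of the arcs into $v$.

Suppose some vertices are *marked*. Let $A_v$ consist of the rows of edges with both ends at least $v$, and the pins of arcs $i\to v'$ with $v'$ marked and $v'<v\le i$. Thus $A_1=R_H$ and $A_{n+1}$ is empty.

Fix $v$. Let $M$ consist of the $m$ rows of $A_v$ that are edges or pins at $v$. Let $A'$ consist of the other rows, and let $U=\ker A'$. The matrix $A'$ involves neither $y_v^t$ nor $\xi_{v,l}^t$, and $U$ contains every $\mathrm e_{(v,t)}$. Write
$$\partial_t=\partial/\partial y_v^t,\qquad M_t=\partial_tM,\qquad\gamma_t=M\mathrm e_{(v,t)},\qquad\dot\gamma_t=\partial_t\gamma_t.$$
For $s\ne t$ we have $\partial_sM_t=0$ and $\partial_s\gamma_t=0$.

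**Lemma 3.** *Let $T\subseteq\{1,\dots,d\}$. If $m\le2|T|$ and $M$ has at most $|T|$ pins, then the matrix $[\gamma_t,\dot\gamma_t]_{t\in T}$ has full row rank.*

*Proof.* The pin rows are independent, because their entries in the columns $\gamma_t$ are nonzero multiples of distinct indeterminates.

Add the edge rows one at a time. The earlier rows do not involve the variables $y_i^t$ of the new edge $\{v,i\}$. They are therefore annihilated by a nonzero vector $(\alpha_t,\beta_t)_{t\in T}$ that does not involve these variables either. If the new row lay in their span, then, with $g=g_{vi}$,
$$\sum_{t\in T}\big[\alpha_t\,g(y_v^t-y_i^t)+\beta_t\,g'(y_v^t-y_i^t)\big]=0.$$
Choose $t$ with $(\alpha_t,\beta_t)\ne0$, and differentiate once and twice in $y_i^t$. This gives $g'g'''=(g'')^2$, so $g''/g'$ is constant near zero. It is also odd, so $g$ is linear, contrary to Assumption 1. ∎

**Lemma 4.** *Let $d\ge16$ and $\kappa=\lfloor\sqrt d\rfloor$. Suppose $m\le2(d-\kappa)$ and $M$ has at most $d-\kappa$ pins. If $\rho=\dim MU$ is less than $m$, then*
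$$\dim Q_vU\le h(\rho-d)+5d^{3/2}.$$

*Proof.* Until Step 3, we work in the subfield without the indeterminates $\xi_{v,l}^t$ of this vertex $v$.

Let $T=\{\kappa+1,\dots,d\}$. Let $U'$ consist of those $u\in U$ with $u_{(i,t)}=0$ whenever $t\le\kappa$ and $i$ is $v$ or a larger neighbor of $v$. Put $\Omega_0=(MU)^\perp$ and $\Omega=(MU')^\perp\supseteq\Omega_0$.

Both $U$ and $U'$ have bases annihilated by every $\partial_t$. Differentiate $\omega^\top Mu=0$ on such a basis and extend linearly. For $(\omega,u)$ in $\Omega_0\times U$ or in $\Omega\times U'$, we get
$$(\partial_t\omega)^\top Mu+\omega^\top M_tu=0,\tag{9}$$
$$(\partial_s\partial_t\omega)^\top Mu+(\partial_s\omega)^\top M_tu+(\partial_t\omega)^\top M_su+\omega^\top(\partial_sM_t)u=0.\tag{10}$$
Taking $u=\mathrm e_{(v,s)}$ in (9) gives
$$(\partial_t\omega)^\top\gamma_s=\begin{cases}-\omega^\top\dot\gamma_t,&s=t,\\0,&s\ne t.\end{cases}\tag{11}$$
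This holds for all $s$ if $\omega\in\Omega_0$, and for $s\in T$ if $\omega\in\Omega$.

*Step 1: $\Omega$ is large.* By Lemma 3, some form $\omega\mapsto\omega^\top\dot\gamma_t$ is nonzero on $\Omega_0$. By symmetry, all of them are. For $t\le\kappa$ we have $M_tU'=0$, so (9) gives $\partial_t\Omega_0\subseteq\Omega$. By (11), these derivatives supply $\kappa$ vectors independent modulo $\Omega_0$. Hence
$$\dim\Omega\ge m-\rho+\kappa.\tag{12}$$

*Step 2: a skew relation.* By Lemma 3, the forms $\omega\mapsto\omega^\top\dot\gamma_t$, $t\in T$, have no common nonzero kernel vector in $\Omega$. So some $\kappa$ of them are independent on $\Omega$, and by symmetry within $T$, any $\kappa$ of them are. Since the field is infinite, we can choose $\omega_1,\dots,\omega_\kappa\in\Omega$ such that all $\kappa\times\kappa$ minors of $(\omega_k^\top\dot\gamma_t)_{k\le\kappa,\,t\in T}$ are nonzero.

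Let $Z$ consist of those $z\in U'$ with $Mz=0$, $z_{(v,t)}=0$ and $\omega_k^\top(\partial_tM_t)z=0$, for all $k\le\kappa$ and $t\in T$. Its codimension in $U$ is at most
$$\kappa(m+1)+m+|T|+\kappa|T|\le3(\kappa+1)d.$$
For $z\in Z$, $\omega\in\Omega$ and $s,t\in T$, equations (9) and (10) give
$$\omega^\top M_tz=0,\qquad(\partial_s\omega_k)^\top M_tz+(\partial_t\omega_k)^\top M_sz=0.\tag{13}$$

*Step 3: counting.* Extend scalars to the whole field, and set
$$N_l=\sum_{t\in T}\xi^t_{v,l}M_t,\qquad\psi_{l,k}=\sum_{t\in T}\xi^t_{v,l}\,\partial_t\omega_k,\qquad Z_0=Z,\qquad Z_l=Z_{l-1}\cap\ker N_l.$$
By (13), $\psi_{l',k}^\top N_l+\psi_{l,k}^\top N_{l'}$ vanishes on $Z$. Thus $N_lZ_{l-1}$ is orthogonal to $\Omega$ and to every $\psi_{l',k}$ with $l'\le l$.

Pairing with $(\gamma_t)_{t\in T}$ annihilates $\Omega$. By (11), it sends $\psi_{l',k}$ to $-(\xi_{v,l'}^t\,\omega_k^\top\dot\gamma_t)_{t\in T}$. These images span at least $\min\{l\kappa,d-\kappa\}$ dimensions. To see this, specialize the vectors $\xi_{v,l'}$ to indicators of disjoint subsets of $T$, each of size at most $\kappa$. Together with (12), this gives
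$$\dim N_lZ_{l-1}\le\rho-d+\max\{0,\ d-\kappa-l\kappa\}.$$
Summing over $l$, the codimension of $Z_h$ in $Z$ is at most $h(\rho-d)+d^2/(2\kappa)$.

On $Z$, each row of $Q_v$ is the negative of a row of some $N_l$. Hence $Q_vZ_h=0$. Finally, $3(\kappa+1)d+d^2/(2\kappa)\le5d^{3/2}$ for $d\ge16$. ∎

Now fix
$$h=\lceil a^{2/3}\rceil,\qquad\Theta=\sqrt{15ha\ln a},\qquad d=a+\lceil\Theta+15a^{5/6}\rceil.$$
For large $a$ we have $16\le d\le2a$ and $h+1\le a$.

**Lemma 5.** *For this $d$, a graph with $n$ vertices and arboricity at most $a$ has a stress space of dimension at most $na^{-3}$.*

*Proof.* Mark the vertices independently, each with probability $1/h$. Then $m=\delta_v+L_v$, where $L_v$ counts each larger out-neighbor of $v$ once and each marked smaller out-neighbor $h$ times. Thus $\mathbb E L_v$ is the out-degree of $v$. Bernstein's inequality gives
$$\mathbb P(L_v>a+\Theta)\le\exp\big(-\Theta^2/(3ha)\big)=a^{-5}.$$

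If $L_v\le a+\Theta$, we claim that
$$\dim MU\ge L_v+\tfrac1h\dim Q_vU.\tag{14}$$
When $\dim MU=m$, this follows from $\dim Q_vU\le h\delta_v$. Otherwise Lemma 4 applies, because $L_v$ and $\delta_v$ are both at most $d-\kappa$. Since $5d^{3/2}/h\le15a^{5/6}\le d-L_v$, it gives (14). If $L_v>a+\Theta$, then (14) fails by at most $(h+1)a$.

We have $\operatorname{rank}A_v=\operatorname{rank}A'+\dim MU$. The matrix $A_{v+1}$ is $A'$, with $Q_v$ appended exactly when $v$ is marked. That mark is independent of $A'$, so
$$\mathbb E\operatorname{rank}A_v\ge\mathbb E\operatorname{rank}A_{v+1}+\mathbb EL_v-(h+1)a^{-4}.$$
Sum over $v$. The out-degrees add up to the number of edges, which proves the lemma. ∎

*Completion of the proof.* Suppose $R_H$ has a nonzero stress with $d+1$ probes. Pass to an edge-minimal such subgraph, and let $n'$ be its number of non-isolated vertices. Its stress $\omega$ is unique up to scale and has no zero entry.

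The average degree is below $2d$, so at least $3n'/(2d+3)$ vertices have degree at most $2(d+1)$. Among them there is a set $X$ of pairwise nonadjacent vertices with
$$|X|\ge 3n'/(2d+3)^2.$$

Let $R_{v,t}$ be column $(v,t)$ of the probe matrix of this subgraph. For $v\in X$, apply Lemma 3 to all edges at $v$, with $d+1$ probes and no pins. Its proof does not depend on the vertex numbering. It gives $\omega^\top\partial R_{v,t}/\partial y_v^t\ne0$ for some $t$, and by symmetry for $t=d+1$.

Put $\omega^{(v)}=\partial\omega/\partial y_v^{d+1}$. These vectors are stresses for the first $d$ probes, whose columns do not involve $y^{d+1}$. For $v,v'\in X$,
$$(\omega^{(v)})^\top R_{v',d+1}=-\omega^\top\,\partial R_{v',d+1}/\partial y_v^{d+1},$$
which is nonzero exactly when $v=v'$. The vectors $\omega^{(v)}$ are therefore independent.

Ranks do not change under field extension, so Lemma 5 gives $3n'/(4a+3)^2\le n'a^{-3}$. This is false for large $a$. Hence $\tau(H)\le d+1=a+O(a^{5/6}\sqrt{\ln a})$. ∎
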